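\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ue}{\mathrm{e}}
\newcommand{\ui}{\mathrm{i}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\cls}{(\alpha,\gamma,\kappa)\text{--}\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Convergence in Entropy for a Class of Stationary Sums, without Mixing Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a class of real stationary sequences for which convergence in distribution of the normalized partial sums implies convergence in differential entropy and in total variation, provided that one term has finite entropy given all the others. No mixing is assumed, and the limit need not be Gaussian. The class requires a regularly varying normalization of index between zero and one, one bounded moment, and a one-sided regularity condition at the origin for the difference of two block sums. The last condition is imposed only down to a logarithmic resolution, so a logarithmic rate of weak approximation is enough to verify it. For the normalization $\sqrt n$, the exponent of the resolution is optimal. Under finite-entropy hypotheses, we deduce entropic central limit theorems for several kinds of logarithmically decaying dependence, and entropic non-central limit theorems for nonsmooth functions of fractional Gaussian noise.
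\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\IEEEPARstart{T}{he} differential entropy $\h(Y)=-\int p\log p$ of a random variable with density $p$ raises two basic questions: whether it is finite (\emph{existence}), and whether it converges when the distributions do (\emph{continuity}). Ghourchian, Gohari and Amini \cite{GGA} answered both for densities that share an upper bound and a moment bound, with convergence understood in total variation. Limit theorems, however, usually provide only convergence in distribution, and no bound on densities. The customary remedy is to add independent noise. We ask when neither a density bound nor added noise is needed for the sums $S_n=X_1+\dots+X_n$ of a stationary sequence.

We first recall the known results, omitting technical conditions. General criteria for convergence in entropy start from convergence of the densities \cite{GGA,Godavarti}, or require the densities to be smooth \cite{PW}. For independent and identically distributed (i.i.d.) summands, the central limit theorem holds in total variation once some $S_n$ has a density \cite{Prokhorov}, and in entropy once some $S_n$ has finite entropy \cite{Barron}. There are versions for stable limits \cite{BCG}, lattice summands \cite{GK}, and sums perturbed by a fixed noise \cite{BM}. For dependent summands, entropy methods were introduced in \cite{CS}. The work closest to ours is that of Johnson on strongly mixing \cite{Johnson01} and positively associated \cite{JohnsonFKG} variables. He proves convergence after adding Gaussian noise of the same order as the sum. To remove the noise, \cite[Theorem 1.5]{Johnson01} assumes an integrable bound, uniform in $n$, on the Fisher information of the perturbed sums. Other ways of strengthening weak convergence use a specific structure, such as the Gibbs property \cite{DT} or polynomial dependence on Gaussian variables \cite{NP}.

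In this paper we show that stationarity can take the place of such structure. Our class $\cls$ is defined through the one-dimensional distributions of $S_n$ and of the differences
\begin{equation}\label{eq:D}
D_{n,t}=(X_{n+1}+\dots+X_{n+t})-(X_1+\dots+X_t),\qquad 1\le t\le n .
\end{equation}
Its regularity condition examines the normalized $D_{n,t}$ only near the origin, and only at resolutions coarser than $(\log t)^{-\kappa}$. We prove that this controls the entropy of $S_n$ at every scale between a large constant and the size of the sum. Consequently every weak limit has finite entropy, and noise whose size tends to infinity arbitrarily slowly suffices for convergence in entropy. If $X_0$ has finite entropy given the other terms, no noise is needed. For example, if $\Var S_n$ grows linearly, a Berry--Esseen bound of order $(\log t)^{-\beta}$ for \eqref{eq:D}, with $\beta>3$, then upgrades the central limit theorem to Barron's form.

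The idea is that the moving sum $s\mapsto X_{s+1}+\dots+X_{s+n}$ has the law of $S_n$ at every time, and has increments distributed as \eqref{eq:D}. The law of $S_n$ is therefore the mean of the occupation measure of this process over any time interval, and the interval can be adapted to the scale under study. We estimate the occupation measure through pairs of times, as in Berman's theory of local times \cite{Berman}. We add up entropy increments over dyadic scales, as is done for self-similar measures \cite{Hochman,Varju}. Lemma \ref{lmm:main} is the inequality that joins these two ideas. Bounded scales are treated by resampling one coordinate, in the spirit of \cite{RR}; see \cite{BdH} for earlier results on approximate shift invariance of stationary sums.

Section \ref{sec:def} defines the class. Section \ref{sec:main} states the theorem, two corollaries, and three examples. The proofs are in Section \ref{sec:proof} and the appendix.

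%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Definitions and Notations}\label{sec:def}
Logarithms are natural. The law of $Y$ is $P_Y$, the total variation norm is $\|\cdot\|_1$, relative entropy is $D(\cdot\|\cdot)$, and discrete entropy is $\HH$. The variable $U$ is uniform on $[0,1]$ and independent of everything else. Positive constants $C,c$ may change from line to line. They may depend on the sequence and on fixed parameters, but not on $n$, $t$ or the resolution.

Throughout, $X=(X_i)_{i\in\bZ}$ is real and strictly stationary, not necessarily ergodic. Given numbers $a_n\in\bR$ and $b_n>0$, we write $Z_n=(S_n-a_n)/b_n$.

\begin{definition}[Differential Entropy]
Let $\bE|Y|^\alpha<\infty$ for some $\alpha>0$, and let $\phi_\alpha$ be the density proportional to $\ue^{-|x|^\alpha}$. We put
\begin{equation}\label{eq:hdef}
\h(Y)=-\bE\log\phi_\alpha(Y)-D(P_Y\|\phi_\alpha)\in[-\infty,\infty).
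\end{equation}
This equals $-\int p\log p$ if $Y$ has density $p$, and $-\infty$ if $Y$ has no density. The conditional entropy $\h(Y|T)$ is defined in the same way, with $D(P_{Y,T}\|\phi_\alpha\otimes P_T)$. We say that $Y_n\to Y$ \emph{in entropy} if $\h(Y_n)\to\h(Y)$. Following \cite{VW}, we call $\h(X_0\,|\,X_i,\,i\neq0)$ the \emph{erasure entropy} of $X$.
\end{definition}

\begin{definition}
For a random variable $Y$ and $r>0$, let
\begin{equation}
Q_Y(r)=\frac1r\,\bE\Big(1-\frac{|Y|}{r}\Big)_+,\qquad \Delta_Y(r)=Q_Y(r)-Q_Y(2r).
\end{equation}
\end{definition}

Thus $Q_Y(r)$ is the density of $Y$ at the origin as seen at resolution $r$. It is defined for every law and is linear in the law. Moreover,
\begin{equation}\label{eq:scale}
\Delta_Y(r)\le \frac1r,\qquad \Delta_Y(r)=\frac1b\,\Delta_{Y/b}\Big(\frac rb\Big)\quad(b>0).
\end{equation}

\begin{definition}\label{def:class}
Let $\alpha,\gamma,\kappa>0$. The sequence $X$, with its normalization, belongs to $\cls$ if $b_n$ is regularly varying with an index $\lambda$ such that $0<\lambda<1/(1+\gamma)$, and if for some $v<\infty$,
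\begin{align}
\bE|Z_n|^\alpha&\le v &&\text{for all } n\ge1,\label{eq:M}\\
\Delta_{D_{n,t}/b_t}(\epsilon)&\le v\,\epsilon^\gamma &&\text{for all } 2\le t\le n \text{ and } (\log t)^{-\kappa}\le\epsilon\le1.\label{eq:A}
\end{align}
\end{definition}

\begin{remark}
Condition \eqref{eq:A} excludes a sharp peak of $D_{n,t}/b_t$ at the origin, but only at coarse resolutions. It does not require any variable to have a density. By \eqref{eq:scale}, it only needs to be checked for large $t$.
\end{remark}

\begin{remark}\label{rmk:tests}
Let $\beta>0$, $0<\gamma\le1$ and $\kappa=\beta/(1+\gamma)$. Then \eqref{eq:A} holds if $Y=D_{n,t}/b_t$ satisfies one of the following for all large $t$ and all $n\ge t$.
\begin{itemize}
\item[(K)] The law of $Y$ is within Kolmogorov distance $C(\log t)^{-\beta}$ of a law with a $C$-Lipschitz density.
\item[(F)] $|\bE\ue^{\ui uY}|\le C(1+|u|)^{-4}+C(\log t)^{-\beta}$ for $|u|\le t^{c}$.
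\end{itemize}
Indeed, either condition gives
\begin{equation}\label{eq:tests}
\Delta_Y(\epsilon)\le C\epsilon+C(\log t)^{-\beta}\epsilon^{-1}+Ct^{-c}\epsilon^{-2},\qquad 0<\epsilon\le 1 .
\end{equation}
For (K), integrate by parts, noting that the kernel defining $Q_Y(\epsilon)$ has variation $2/\epsilon$. For (F), use
\[
\Delta_Y(\epsilon)=\frac1{2\pi}\int_\bR\frac{\sin^4(\epsilon u/2)}{(\epsilon u/2)^2}\,\bE\ue^{\ui uY}\ud u
\]
and $x^{-2}\sin^4x\le\min\{x^2,x^{-2}\}$. In the range of \eqref{eq:A} we have $(\log t)^{-\beta}\le\epsilon^{1+\gamma}$, so the right side of \eqref{eq:tests} is at most $C\epsilon^\gamma$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Result}\label{sec:main}
The theorem gives existence of the entropy for every weak limit of $Z_n$. It also reduces continuity to a question about $S_n$ at the unit scale.

\begin{theorem}\label{thm:main}
Let $X\in\cls$, where
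\begin{equation}\label{eq:thr}
\kappa\gamma>1+\frac1\alpha .
\end{equation}
Suppose that $Z_n\to Z$ in distribution, possibly along a subsequence. All limits below are taken along that subsequence.
\begin{enumerate}
\item The limit $Z$ has a density and $\h(Z)$ is finite. Whenever $r_n\to\infty$ and $r_n/b_n\to0$,
\begin{equation}\label{eq:part1}
\frac{S_n+r_nU-a_n}{b_n}\to Z\quad\text{in entropy and in total variation.}
\end{equation}
\item We have $\h(Z_n)\to\h(Z)$ if and only if
\begin{equation}\label{eq:micro}
\h(S_n+U)-\h(S_n)\to0 .
\end{equation}
In that case also $\|P_{Z_n}-P_Z\|_1\to0$.
\item Condition \eqref{eq:micro} holds if the erasure entropy of $X$ is finite.
\item Suppose that $X$ is integer valued and that, almost surely, the law of $X_0$ given $(X_i)_{i\ne0}$ charges some pair of consecutive integers. Then $\HH(S_n)-\log b_n\to\h(Z)$, and
\begin{equation}\label{eq:llt}
\sum_{k\in\bZ}\big|\Pr\{S_n=k\}-\Pr\{k\le a_n+b_nZ<k+1\}\big|\to0 .
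\end{equation}
\end{enumerate}
\end{theorem}

The first corollary concerns Gaussian limits. Case (a) assumes nothing about the mechanism of dependence. The other cases are the settings of the central limit theorems in \cite{Newman,Wu,Ibragimov}.

\begin{corollary}\label{cor:clt}
Let $\bE X_0=0$ and $\Var(S_n)/n\to\sigma^2\in(0,\infty)$, with $\bE X_0^2<\infty$. Suppose that $Z_n=S_n/(\sigma\sqrt n)\to\mathcal N(0,1)$ in distribution, and that one of the following holds for some $\beta>3$.
\begin{itemize}
\item[(a)] The Kolmogorov distance between $D_{n,t}/(\sigma\sqrt{2t})$ and $\mathcal N(0,1)$ is at most $C(\log t)^{-\beta}$ for $2\le t\le n$.
\item[(b)] $X$ is associated or negatively associated, and $\sum_{k\ge2}|\Cov(X_0,X_k)|(\log k)^\beta<\infty$.
\item[(c)] $X_i=f((\eta_{i+j})_{j\in\bZ})$ with i.i.d.\ $\eta_j$, and $\sum_{k\in\bZ}\|X_k-X_k^*\|_{L^2}\log^\beta(2+|k|)<\infty$. Here $X_k^*$ is obtained from $X_k$ by replacing $\eta_0$ with an independent copy.
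\item[(d)] The strong mixing coefficient of $X$ at lag $k$ is $O((\log k)^{-\beta})$.
\end{itemize}
Then Theorem \ref{thm:main} applies. In particular, $D(P_{Z_n}\|\mathcal N(0,1))\to0$ if the erasure entropy is finite.
\end{corollary}

The second corollary concerns long memory. Let $(G_i)$ be a stationary sequence of jointly Gaussian standard variables, with spectral density $\varphi$. Assume that for some $0<\vartheta<1$,
\begin{equation}\label{eq:lrd}
\Cov(G_0,G_k)\sim ck^{-\vartheta}\ \ (k\to\infty),\qquad \varphi(\omega)\ge c'|\omega|^{\vartheta-1}\ \ (|\omega|\le\pi),
\end{equation}
with $c,c'>0$. This covers fractional Gaussian noise with Hurst index above $1/2$. Let $X_i=f(G_i)$, where $\bE f(G_0)=0$ and $\bE f(G_0)^2<\infty$, and let $q$ be the degree of the first nonzero term in the Hermite expansion of $f$. If $q\vartheta<1$, then $Z_n=S_n/n^{1-q\vartheta/2}$ converges in distribution, and the limit $Z$ is not Gaussian when $q\ge2$ \cite{DM,Taqqu}. For polynomial $f$, convergence in total variation follows from \cite{NP}. We need no regularity of $f$.

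\begin{corollary}\label{cor:nclt}
In this setting, with \eqref{eq:lrd} and $q\vartheta<1$, Theorem \ref{thm:main} applies. If $\h(f(G_0))>-\infty$, then $Z_n\to Z$ in entropy and in total variation. If $f(G_0)$ is integer valued and charges two consecutive integers, then the conclusions of part 4 hold.
\end{corollary}

We next show that the hypotheses cannot be relaxed in three natural ways. In each example $a_n=0$, $b_n=\sqrt n$, and $Z_n\to\mathcal N(0,1)$ in distribution. The first two are constructed in Section \ref{sec:ex}.

\begin{example}[The threshold is sharp]\label{ex:sharp}
Let $\alpha,\kappa>0$ and $0<\gamma<1$ satisfy $\kappa\gamma<1+1/\alpha$. There is a sequence in $\cls$ with finite erasure entropy and $\liminf_n\h(Z_n)=-\infty$.
\end{example}

\begin{example}[One block is not enough]\label{ex:one}
There is a sequence with finite erasure entropy and $\liminf_n\h(Z_n)=-\infty$ that satisfies \eqref{eq:M} for every $\alpha$, and satisfies \eqref{eq:A} with $S_t$ in place of $D_{n,t}$ for every $\kappa$ and every $\gamma\le1$.
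\end{example}

\begin{example}[A finite entropy rate is not enough]
Let $X_i=\xi_i+V_i-V_{i-1}$, where the $\xi_i$ are fair signs, the $V_i$ are uniform on $[0,1/2]$, and all are independent. Case (d) of Corollary \ref{cor:clt} holds, and $\h(X_0\,|\,X_i,\,i<0)\ge\h(V_0)>-\infty$. However, $S_n$ lies within $1/2$ of $n+2\bZ$, and the $\mathcal N(0,n)$ measure of that set tends to $1/2$. Convergence therefore fails in total variation, and by part 2 it fails in entropy.
\end{example}

The sequences in Examples \ref{ex:sharp} and \ref{ex:one} are not ergodic. We do not decide the case of equality in \eqref{eq:thr}, and we do not claim that the exponent $3$ in Corollary \ref{cor:clt} is optimal.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of the Main Result}\label{sec:proof}

\subsection{An entropy inequality for identically distributed variables}
Let $Y$ have a finite moment of some positive order. Write $f_r$ for the density of $Y+rU$, and $h_r=\h(Y+rU)$, which is finite. Put
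\[
g=\tfrac12\big(f_r-f_r(\cdot-r)\big),\qquad F=g/f_{2r},
\]
with $F=0$ where $f_{2r}=0$. Since $f_{2r}=\frac12(f_r+f_r(\cdot-r))$, we have $|F|\le1$ and
\[
h_{2r}-h_r=\int f_{2r}\,\frac{(1+F)\log(1+F)+(1-F)\log(1-F)}2 .
\]
The fraction lies between $F^2/2$ and $F^2$. Hence
\begin{equation}\label{eq:quad}
\frac12\int F^2f_{2r}\le h_{2r}-h_r\le\int F^2f_{2r}=\int Fg .
\end{equation}
In particular,
\begin{equation}\label{eq:tv}
0\le h_{2r}-h_r\le\tfrac12\|P_{Y+r}-P_Y\|_1\le1 .
\end{equation}

\begin{lemma}\label{lmm:main}
Let $Y_1,\dots,Y_m$ each have the law of $Y$, with an arbitrary joint law. Let $R=2^\ell r$ for an integer $\ell\ge4$, and put
\[
V=\frac1{m^2}\sum_{s,t=1}^m\Delta_{Y_s-Y_t}(r),\qquad \tau=\frac1m\sum_{s=1}^m\Pr\{|Y_s-Y_1|>R/8\}.
\]
Then $V\ge0$ and
\begin{equation}\label{eq:key}
h_{2r}-h_r\le2\sqrt{RV\,(h_R-h_r)}+\tau .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Define $\hat f_r$ and $\hat g$ like $f_r$ and $g$, with the empirical measure $m^{-1}\sum_s\delta_{Y_s}$ in place of $P_Y$. Then $\bE\hat g=g$. The intervals $[Y_s,Y_s+r]$ and $[Y_t,Y_t+r]$ overlap in length $(r-|Y_s-Y_t|)_+$, so $\bE\int\hat f_r^2=m^{-2}\sum_{s,t}Q_{Y_s-Y_t}(r)$. By the parallelogram law,
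\begin{equation}\label{eq:V}
\bE\int\hat g^2=\bE\int\hat f_r^2-\bE\int\hat f_{2r}^2=V .
\end{equation}

The density $f_R$ is the average of the translates $f_{2r}(\cdot-z)$ over $z\in\{0,2r,\dots,R-2r\}$. Thus $h_R-h_{2r}$ is the average of $D(f_{2r}(\cdot-z)\|f_R)$ over these $z$. Half of them lie in $[R/4,3R/4)$. For one such $z$, the density $\tilde f=f_R(\cdot+z)$ therefore satisfies
\[
\int\Big(\sqrt{\tilde f}-\sqrt{f_{2r}}\Big)^2\le D(f_{2r}\|\tilde f)\le2(h_R-h_{2r}).
\]
Using $|F|\le1$ and \eqref{eq:quad}, we obtain
\begin{equation}\label{eq:hel}
\int F^2\tilde f\le2\int F^2f_{2r}+2\int\Big(\sqrt{\tilde f}-\sqrt{f_{2r}}\Big)^2\le4(h_R-h_r).
\end{equation}

Let $I$ be the random interval $[Y_1-z,Y_1-z+R]$. Then $\bE\int_IF^2=R\int F^2\tilde f$. If $|Y_s-Y_1|\le R/8$, then $[Y_s,Y_s+2r]\subset I$, because $2r\le R/8$. Since $|\hat g|\le\hat f_{2r}$, this gives $\bE\int_{I^c}|\hat g|\le\tau$. By the Cauchy--Schwarz inequality,
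\[
\int Fg=\bE\int F\hat g\le\Big(\bE\int\hat g^2\Big)^{1/2}\Big(\bE\int_IF^2\Big)^{1/2}+\tau .
\]
Now \eqref{eq:quad}, \eqref{eq:V} and \eqref{eq:hel} yield \eqref{eq:key}.
\end{IEEEproof}

\subsection{Proof of part 1: Existence of the entropy of the limit}
Put
\[
d_n(r)=\h(S_n+2rU)-\h(S_n+rU),\qquad w_n(r)=\min\{\log r,\ \log(b_n/r)\},\qquad \mu=\frac{\kappa\gamma\alpha}{1+\alpha}.
\]
Condition \eqref{eq:thr} says that $\mu>1$.

\begin{lemma}\label{lmm:scale}
For every $\nu\in[0,\mu)$ there is a constant $C$ such that $d_n(r)\le Cw_n(r)^{-\nu}$ whenever $w_n(r)\ge1$.
\end{lemma}

\begin{IEEEproof}
We use the following consequences of regular variation \cite{BGT}:
\begin{equation}\label{eq:rv}
b_t\le Ct,\qquad b_{t+1}\le Cb_t,\qquad \sum_{t=1}^mb_t^{-1-\gamma}\le Cm\,b_m^{-1-\gamma}.
\end{equation}
The last one is Karamata's theorem, which applies because $\lambda(1+\gamma)<1$.

Write $w=w_n(r)$. Since $d_n(r)\le1$, we may assume that $w$ exceeds a large constant. Let $K=(w/2)^\kappa$, and let $m$ be the largest integer such that $b_t\le Kr$ for all $t\le m$. Since $r\ge\ue^w$ and $b_n/r\ge\ue^w>K$, we have $1\le m<n$. Also $b_m\ge cKr$, by \eqref{eq:rv}.

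We apply Lemma \ref{lmm:main} to $Y_s=S_{n+s}-S_s$, $1\le s\le m$. By stationarity, $Y_s$ has the law of $S_n$, and $Y_{s+t}-Y_s$ has the law of $D_{n,t}$. We claim that
\begin{equation}\label{eq:each}
\Delta_{D_{n,t}}(r)\le Cr^\gamma b_t^{-1-\gamma},\qquad 1\le t\le m .
\end{equation}
If $b_t\le r$, this follows from the first relation in \eqref{eq:scale}. If $b_t>r$, then $\log t\ge\log r-C\ge w/2$, and hence
\[
1>r/b_t\ge1/K\ge(\log t)^{-\kappa}.
\]
So \eqref{eq:A} applies with $\epsilon=r/b_t$, and the second relation in \eqref{eq:scale} gives \eqref{eq:each}. Each diagonal term in $V$ equals $1/(2r)\le Cr^\gamma b_1^{-1-\gamma}$. Therefore
\[
V\le\frac{Cr^\gamma}m\sum_{t=1}^mb_t^{-1-\gamma}\le Cr^\gamma b_m^{-1-\gamma}\le\frac CrK^{-1-\gamma}.
\]

Let $\ell$ be the least integer with $2^\ell\ge K^{1+\gamma/(1+\alpha)}$, so that $4\le\ell\le C\log w$, and let $R=2^\ell r$. The centering $a_t$ cancels in $D_{n,t}$, so \eqref{eq:M} gives $\bE|D_{n,t}|^\alpha\le Cb_t^\alpha\le C(Kr)^\alpha$ for $t\le m$. It follows that
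\[
RV\le CK^{-\gamma\alpha/(1+\alpha)}\le Cw^{-\mu},\qquad \tau\le C(Kr/R)^\alpha\le Cw^{-\mu}.
\]
Thus \eqref{eq:key} becomes
\begin{equation}\label{eq:boot}
d_n(r)\le C\Big(w^{-\mu}\sum_{i=0}^{\ell-1}d_n(2^ir)\Big)^{1/2}+Cw^{-\mu}.
\end{equation}

Suppose that the lemma holds for some $\nu\in[0,\mu)$. Since $w_n(2^ir)\ge w/2$ for $0\le i<\ell$, the sum in \eqref{eq:boot} is at most $Cw^{-\nu}\log w$. Hence the lemma also holds for $(2\nu+\mu)/3$, which is smaller than $(\nu+\mu)/2$. It holds for $\nu=0$ by \eqref{eq:tv}. The iterates of $\nu\mapsto(2\nu+\mu)/3$ increase to $\mu$, so finitely many steps reach any prescribed exponent below $\mu$.
\end{IEEEproof}

Fix $\nu\in(1,\mu)$. Summing Lemma \ref{lmm:scale} over dyadic scales gives
\begin{equation}\label{eq:sum}
0\le\h(S_n+RU)-\h(S_n+rU)\le C(\log r)^{1-\nu}+C\Big(\log\frac{b_n}R\Big)^{1-\nu}
\end{equation}
whenever $\ue\le r\le R\le b_n/\ue$ and $R/r$ is a power of two.

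Let $\tilde Z_n=Z_n+r_nU/b_n$, and fix a small $\eta>0$. For large $n$, choose $R_n$ such that $R_n/r_n$ is a power of two and $\epsilon_n=R_n/b_n\in[\eta,2\eta)$. By Lemma \ref{lmm:basic}(b) in the appendix, $\h(Z_n+\epsilon_nU)-\h(Z+\epsilon_nU)\to0$. Together with \eqref{eq:sum}, this gives
\begin{equation}\label{eq:eta}
\limsup_n\big|\h(\tilde Z_n)-\h(Z+\epsilon_nU)\big|\le C\Big(\log\frac1{2\eta}\Big)^{1-\nu},
\end{equation}
where $C$ does not depend on $\eta$. Since $\h(Z+\epsilon_nU)\ge\log\eta$, a single value of $\eta$ shows that $\liminf_n\h(\tilde Z_n)>-\infty$.

Now let $\eta\to0$. By Lemma \ref{lmm:basic}(a), $\h(Z+\epsilon U)\to\h(Z)$ in $[-\infty,\infty)$ as $\epsilon\to0$. Hence \eqref{eq:eta} forces $\h(Z)>-\infty$, so $Z$ has a density, and it gives $\h(\tilde Z_n)\to\h(Z)$. Lemma \ref{lmm:basic}(c) gives convergence in total variation. This proves \eqref{eq:part1}.

\subsection{Proof of parts 2--4: Continuity of the entropy}
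We first record a consequence of part 1:
\begin{equation}\label{eq:unit}
\|P_{S_n+1}-P_{S_n}\|_1\to0\quad\Longrightarrow\quad\h(S_n+U)-\log b_n\to\h(Z).
\end{equation}
Indeed, the hypothesis, the triangle inequality and \eqref{eq:tv} give $\h(S_n+2^\ell U)-\h(S_n+U)\to0$ for each fixed $\ell\ge1$. The same then holds with $\ell=\ell_n\to\infty$ slowly enough, and part 1 applies with $r_n=2^{\ell_n}$.

Suppose that \eqref{eq:micro} holds. For large $n$ we have
\[
\h(S_n+U)-\h(S_n)=\int_0^1D(P_{S_n+u}\|P_{S_n+U})\ud u .
\]
By Pinsker's inequality, $\int_0^1\|P_{S_n+u}-P_{S_n+U}\|_1\ud u\to0$. For every $u\in[0,1/2]$,
\[
\|P_{S_n+1/2}-P_{S_n}\|_1\le\|P_{S_n+u+1/2}-P_{S_n+U}\|_1+\|P_{S_n+u}-P_{S_n+U}\|_1 .
\]
Integrating over $u$ shows that the left side tends to zero, so the hypothesis of \eqref{eq:unit} holds. Its conclusion and \eqref{eq:micro} give $\h(Z_n)\to\h(Z)$.

Conversely, suppose that $\h(Z_n)\to\h(Z)$. Take powers of two $r_n$ as in part 1. Then $\h(S_n)\le\h(S_n+U)\le\h(S_n+r_nU)$, and both outer terms equal $\log b_n+\h(Z)+o(1)$. This gives \eqref{eq:micro}. Lemma \ref{lmm:basic}(c) completes the proof of part 2.

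For the remaining parts, let $\pi$ be the conditional law of $X_0$ given $(X_j)_{j\neq0}$. For $x\in\bR$, let $\pi_x=\pi\wedge(\pi*\delta_{-x})$ be the largest measure below both $\pi$ and its translate.

\begin{lemma}\label{lmm:shift}
For every real stationary sequence, every $x\in\bR$ and every integer $k\ge1$,
\[
\limsup_{n\to\infty}\|P_{S_n+kx}-P_{S_n}\|_1\le2\Pr\{\pi_x(\bR)=0\}.
\]
\end{lemma}

\begin{IEEEproof}
Both $\pi_x$ and $\pi_x*\delta_x$ are bounded above by $\pi$. Let $\rho_0^+,\rho_0^-\in[0,1]$ be their respective densities with respect to $\pi$, evaluated at $X_0$. Let $\rho_i^\pm$ be the time shifts of these variables. Put $\mathcal G_i=\sigma(X_j:j\ne i)$. Up to null sets, the shift-invariant $\sigma$-field $\mathcal I$ is contained in every $\mathcal G_i$.

Let $\psi$ be a Borel function with $|\psi|\le1$, and let $T$ be bounded and $\mathcal I$-measurable. Conditioning on $\mathcal G_i$ shows that
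\begin{equation}\label{eq:swap}
\bE[T\psi(S_n+x)\rho_i^+]=\bE[T\psi(S_n)\rho_i^-],\qquad1\le i\le n .
\end{equation}
We have $\bE[\rho_0^\pm|\mathcal G_0]=\pi_x(\bR)$. By the ergodic theorem, both averages $n^{-1}\sum_{i=1}^n\rho_i^\pm$ converge in $L^1$ to $\rho=\bE[\pi_x(\bR)|\mathcal I]$. Average \eqref{eq:swap} over $i$ with $T=\rho^{-1}\mathbf 1\{\rho>\eta\}$. Let $n\to\infty$, uniformly in $\psi$, and then let $\eta\to0$. We find that the measures $P_n'=\Pr\{S_n\in\cdot\,,\ \rho>0\}$ satisfy $\|P_n'*\delta_x-P_n'\|_1\to0$. By the triangle inequality, the same holds with $kx$ in place of $x$. Finally, $P_{S_n}-P'_n$ has mass $\Pr\{\rho=0\}\le\Pr\{\pi_x(\bR)=0\}$.
\end{IEEEproof}

Suppose that the erasure entropy is finite. Then $\pi$ has a density almost surely, so $\pi_{y/k}(\bR)\to1$ as $k\to\infty$, for each $y$. Lemma \ref{lmm:shift} with $x=y/k$ gives $\|P_{S_n+y}-P_{S_n}\|_1\to0$ for every $y$. By \eqref{eq:tv}, $\h(S_n+U)-\h(S_n+\epsilon U)\to0$ for each fixed $\epsilon=2^{-\ell}$. Write $T=(X_j)_{j\ne1}$. Then $\h(S_n)\ge\h(X_1|T)>-\infty$, and the data processing inequality for mutual information gives
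\[
\h(S_n+\epsilon U)-\h(S_n)=I(U;S_n+\epsilon U)\le I(U;X_1+\epsilon U,T)=\h(X_1+\epsilon U|T)-\h(X_1|T).
\]
The right side does not depend on $n$, and tends to zero with $\epsilon$ by Lemma \ref{lmm:basic}(a). This proves part 3.

In part 4 we have $\pi_1(\bR)>0$ almost surely, so Lemma \ref{lmm:shift} and \eqref{eq:unit} apply. Since $\HH(S_n)=\h(S_n+U)$, the first assertion follows. By Lemma \ref{lmm:basic}(c), $Z_n+U/b_n\to Z$ in total variation. Applying the map $z\mapsto\lfloor a_n+b_nz\rfloor$ gives \eqref{eq:llt}. The proof of Theorem \ref{thm:main} is complete.

\subsection{Proof of the corollaries}

\begin{IEEEproof}[Proof of Corollary \ref{cor:clt}]
Here $\alpha=2$ and $\lambda=1/2$. As $\beta>3$, we can choose $\gamma<1$ so that $\kappa=\beta/(1+\gamma)$ satisfies $\kappa\gamma>3/2$. Case (a) gives (K) of Remark \ref{rmk:tests}. In the other cases we verify (F).

We first show that, for $\ell\ge2$, $|\xi|\le3/(\sigma\sqrt\ell)$, and every finite sum $A$ of distinct variables $X_i$, $i\le0$, taken with arbitrary signs,
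\begin{equation}\label{eq:fact}
\big|\bE\ue^{\ui\xi(A+S_\ell)}-\bE\ue^{\ui\xi A}\,\bE\ue^{\ui\xi S_\ell}\big|\le C(\log\ell)^{-\beta}.
\end{equation}

In case (b), real Lipschitz functions $\psi,\chi$ of disjoint sets of coordinates satisfy
\[
|\Cov(\psi,\chi)|\le\sum_{i,j}\mathrm{Lip}_i(\psi)\,\mathrm{Lip}_j(\chi)\,|\Cov(X_i,X_j)|,
\]
where $\mathrm{Lip}_i$ is the Lipschitz constant in coordinate $i$ \cite{Newman}, \cite[Chapter 1]{BS}. So the left side of \eqref{eq:fact} is at most
\begin{equation}\label{eq:covsum}
4\xi^2\sum_{k\ge1}\min\{k,\ell\}\,\rho_k,
\end{equation}
with $\rho_k=|\Cov(X_0,X_k)|$.

In case (c), put $\theta_k=\|X_k-X_k^*\|_{L^2}$, and expand $\ue^{\ui\xi A}$ and $\ue^{\ui\xi S_\ell}$ in martingale differences along $(\eta_j)$. The $j$th differences have $L^2$ norms at most $|\xi|\sum_{i\le0}\theta_{i-j}$ and $|\xi|\sum_{i=1}^\ell\theta_{i-j}$. Orthogonality gives the bound \eqref{eq:covsum} again, with $\rho_k=\sum_j\theta_j\theta_{j+k}$.

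In both cases $\sum_{k\ge1}\rho_k\log^\beta(2+k)<\infty$. Splitting \eqref{eq:covsum} at $k=\sqrt\ell$ proves \eqref{eq:fact}. In case (d), delete the first $\lfloor\sqrt\ell\rfloor$ terms of $S_\ell$. This changes the expectations by $O(\ell^{-1/4})$, and the covariance inequality for bounded variables under strong mixing \cite{Ibragimov} gives \eqref{eq:fact}.

Now let $t$ be large and $0<|u|\le t^{1/4}$. Put $\xi=u/(\sigma\sqrt t)$ and $\ell=\lceil4t/u^2\rceil\ge\sqrt t$. Then $2\le|\xi|\sigma\sqrt\ell\le3$, so the central limit theorem gives $|\bE\ue^{\ui\xi S_\ell}|\le1/2$. Use \eqref{eq:fact} and stationarity to remove $\lfloor t/\ell\rfloor$ blocks of length $\ell$, one at a time, from the right end of $D_{n,t}$. The errors form a geometric series, and we obtain
\[
|\bE\ue^{\ui\xi D_{n,t}}|\le2^{-\lfloor t/\ell\rfloor}+C(\log\ell)^{-\beta}\le2^{1-u^2/5}+C(\log t)^{-\beta}.
\]
This implies (F). The last assertion follows from parts 2 and 3 and the identity $D(P_{Z_n}\|\mathcal N(0,1))=\frac12\log(2\pi)+\frac12\bE Z_n^2-\h(Z_n)$.
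\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:nclt}]
Let $\lambda=1-q\vartheta/2\in(1/2,1)$ and $b_t=t^\lambda$. Write $f=f_0+f_1$, where $f_0$ is the Hermite term of degree $q$. We have
\[
|\Cov(f_j(G_0),f_j(G_k))|\le C|\Cov(G_0,G_k)|^{q+j},\qquad j=0,1 .
\]
Hence \eqref{eq:M} holds with $\alpha=2$, and the contribution of $f_1$ to $D_{n,t}/b_t$ has $L^2$ norm $O(t^{-c})$. Let $Y$ be the contribution of $f_0$.

Choose disjoint intervals $I_1,\dots,I_{4q}\subset\{1,\dots,t\}$ of length $\lfloor t/(4q)\rfloor$, and let $e_l=t^{-\vartheta/2}\mathbf 1_{I_l}$. By \eqref{eq:lrd}, the Fourier series of $e_l$ satisfies
\[
\int_{-\pi}^\pi\frac{|\hat e_l|^2}{\varphi}\le Ct^{-\vartheta}\int_{-\pi}^\pi\min\{t^2,\omega^{-2}\}\,|\omega|^{1-\vartheta}\ud\omega\le C .
\]
By Parseval's identity and the Cauchy--Schwarz inequality, $\sum_l\langle x,e_l\rangle^2\le C\Var(\sum_ix_iG_i)$ for every finitely supported $x$. So for a fixed $c_0>0$, the sequence $G$ has the law of $G'+c_0\sum_l\zeta_le_l$, where $G'$ is Gaussian and the $\zeta_l$ are standard normal variables, independent of each other and of $G'$.

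Given $G'$, the variable $Y$ is a constant plus $\sum_lp_l(\zeta_l)$, where each $p_l$ is a polynomial of degree $q$. Its leading coefficient is deterministic, with absolute value of order $t\cdot t^{-q\vartheta/2}\cdot t^{-\lambda}=1$. Van der Corput's lemma \cite[Chapter VIII]{Stein} gives $|\bE\ue^{\ui up_l(\zeta_l)}|\le C|u|^{-1/q}$, uniformly in the lower coefficients. Multiplying the $4q$ bounds and restoring $f_1$, we get
\[
|\bE\ue^{\ui uD_{n,t}/b_t}|\le C(1+|u|)^{-4}+C|u|t^{-c}.
\]
Thus (F) holds for every $\beta$. Fix $0<\gamma<1/\lambda-1$, and take $\beta$ large enough for \eqref{eq:thr}.

Since $1/\varphi$ is integrable, Kolmogorov's interpolation formula shows that $G_0$ has positive conditional variance given $(G_i)_{i\ne0}$. The erasure entropy of $X$ is therefore at least $\h(X_0)-I(G_0;(G_i)_{i\ne0})$, where the mutual information is finite. For the same reason, the law of $X_0$ given $(X_i)_{i\ne0}$ charges every atom of $P_{X_0}$. Parts 2--4 of the theorem finish the proof.
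\end{IEEEproof}

\subsection{Construction of Examples \ref{ex:sharp} and \ref{ex:one}}\label{sec:ex}
In both examples we draw an index $k\ge1$ with probability $2^{-k}$, and set $X_i=X_i^{(k)}+\Phi_i$. The stationary sequences $X^{(k)}$ are described below. The sequence $\Phi$ is an independent fractional Gaussian noise with $\Var(\Phi_1+\dots+\Phi_n)=n^{1/2}$. Its spectral density is comparable to $|\omega|^{1/2}$, so its reciprocal is integrable and $\Phi$ has finite erasure entropy. Conditioning on $k$ and $X^{(k)}$ shows that $X$ has finite erasure entropy too.

Constants below do not depend on $k$. We use the standard bounds, for discrete $T$ and any function $\psi$,
\begin{equation}\label{eq:upper}
\h(Y)\le\HH(T)+\h(Y|T)\le\HH(T)+\tfrac12\log\big(2\pi\ue\,\bE(Y-\psi(T))^2\big).
\end{equation}

\begin{IEEEproof}[Example \ref{ex:sharp}]
Let $B$ be a large multiple of $8$. Put $M=B^2$ and $\theta=\log6/\log B$, and take $B$ so large that
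\begin{equation}\label{eq:theta}
\kappa(\gamma+\theta)<1+(1-\theta)/\alpha .
\end{equation}
Given $k$, put $J=k2^k$, $N=M^{2J}$ and $\Lambda_k=\max\{1,(2^k/k^2)^{1/\alpha}\}$.

\emph{Construction.} We use a random version $W$ of Kiesswetter's curve \cite{Kiesswetter}. For each integer $j\le2J$, call the intervals $[iM^j,(i+1)M^j]$, $i\in\bZ$, the cells of level $j$. During each such cell, $W$ crosses an interval of length $B^j$ from one end to the other without leaving it. At level $2J$ it crosses $[0,B^{2J}]$, alternately upwards and downwards.

To refine a cell, divide its range into $B$ equal pieces, numbered $0,\dots,B-1$ from below. Choose one piece uniformly from $\mathcal D=\{3B/8,\dots,5B/8-1\}$, independently for all cells. Let $W$ cross the chosen piece $M-B+1$ times and every other piece once, with one crossing in each of the $M$ subcells. Refining indefinitely gives a bounded continuous function with $|W(s)-W(s')|\le2B|s-s'|^{1/2}$.

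If $s$ is not an endpoint of a cell, then $W(s)=\sum_{j<2J}x_j(s)B^j$. Here $x_j(s)$ is the number of the piece crossed during the cell of level $j$ containing $s$. Call this cell \emph{central} if it is not among the first $B$ or last $B$ subcells of its parent. In that case $x_j(s)$ is the element of $\mathcal D$ chosen for the parent.

Let $\Theta$ be uniform on $[0,2N]$ and let the $g_i$ be standard normal, all independent of each other and of $W$. Define the stationary sequence
\[
X_i^{(k)}=\Lambda_k\big(W(\Theta+i)-W(\Theta+i-1)\big)+\frac1N\sum_{l=0}^{N-1}g_{i-l}.
\]
The moving average contributes to $S_n$ a normal variable whose variance is at most $n\min\{1,n/N\}$ and is asymptotic to $n$. Hence $Z_n\to\mathcal N(0,1)$ for each $k$, and so unconditionally. Also $\bE|Z_n|^\alpha\le C\sum_k2^{-k}\Lambda_k^\alpha<\infty$.

\emph{Condition \eqref{eq:A}.} Fix $k$. If $t\ge2N$, the moving average contributes to $D_{n,t}$ an independent normal variable of variance at least $t/2$. Then $\Delta_{D_{n,t}/\sqrt t}(\epsilon)\le C\epsilon$.

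If $t<2N$, choose $j$ with $M^j\le t<M^{j+1}$, and put $s=\Theta+n+t$. The cell of level $j$ containing $s$ has none of $\Theta$, $\Theta+t$, $\Theta+n$ in its interior. Condition on everything except the choices made for this cell and its descendants. For $l\ge1$, the event $|D_{n,t}|\le\Lambda_kB^{j-l}$ then permits at most four values of $(x_{j-1}(s),\dots,x_{j-l}(s))$. Each value has conditional probability at most $(4/B)^L$, where $L$ counts the central cells among these $l$ levels. The base-$M$ digits of $s$ at these levels are independent and uniform, so the cells fail to be central independently, each with probability $2/B$. Therefore
\[
\Pr\{|D_{n,t}|\le\Lambda_kB^{j-l}\,|\,k\}\le4(6/B)^l=4B^{-l(1-\theta)}.
\]
Since $B^j>\sqrt t/B$, it follows that $\Pr\{|D_{n,t}|\le\epsilon\sqrt t\,|\,k\}\le C(\epsilon/\Lambda_k)^{1-\theta}$. In the range of \eqref{eq:A} we have $1/\epsilon\le CJ^\kappa$. Thus, given $k$,
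\[
\Delta_{D_{n,t}/\sqrt t}(\epsilon)\le C\epsilon^{-\theta}\Lambda_k^{\theta-1}\le C\epsilon^\gamma\,(k2^k)^{\kappa(\gamma+\theta)}\Lambda_k^{\theta-1}.
\]
By \eqref{eq:theta}, these coefficients are summable against $2^{-k}$. Since $\Delta$ is linear in the law, \eqref{eq:A} follows.

\emph{Loss of entropy.} Fix $k$ and let $n=M^J=\sqrt N$. Let $T$ consist of the digit differences $x_j(\Theta+n)-x_j(\Theta)$ for $J/2\le j<J$, together with
\[
\sum_{J\le j<2J}\big(x_j(\Theta+n)-x_j(\Theta)\big)B^j .
\]
The two times lie in adjacent cells of level $J$, so this sum is $0$ or $\pm B^J$. For each $j<J$, both cells of level $j$ are central with probability $1-2/B$. The digit difference then takes fewer than $B/2$ values, and it always takes fewer than $2B$. For large $B$, its entropy is therefore at most $\log B-1/2$. Hence $\HH(T)\le\log3+\frac J2(\log B-\frac12)$.

The variable $T$ determines $S_n$ up to an error of mean square at most $C\Lambda_k^2B^J$. Since $\sqrt n=B^J$, \eqref{eq:upper} shows that, given this $k$, the entropy of $Z_n$ is at most $C+\log\Lambda_k-J/4$. Given any other index $k'$, it is at most $C+\log\Lambda_{k'}$. The index has finite entropy, so $\h(Z_n)\le C-2^{-k}J/4=C-k/4$, which tends to $-\infty$.
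\end{IEEEproof}

\begin{IEEEproof}[Example \ref{ex:one}]
Given $k$, let $N=2^{16k2^k}$. Divide $\bZ$ into blocks of length $2N$, with a uniform random offset, and fill the blocks independently as follows. Take i.i.d.\ standard normal $g_1,\dots,g_N$ with sum $T_0$, and let $T$ be the multiple of $N^{3/8}$ nearest to $T_0$. Write the word
\[
\big(c_N(g_i+(T-T_0)/N)\big)_{i=1}^N
\]
twice. Here $c_N^2=N/(2\Var T)$, which is bounded above and below. A block sum is centered and has variance $2N$, so $Z_n\to\mathcal N(0,1)$.

Condition on $k$ and the offset. If $t\le N^{9/8}$, the rounding changes $S_t$ by at most $CtN^{-5/8}\le Ct^{4/9}$, and without it $S_t$ is normal with variance of order $t$. If $t>N^{9/8}$, apply the Berry--Esseen and Rosenthal inequalities to the independent blocks, of which there are at least $ct^{1/9}$. In both cases $S_t/\sqrt t$ has bounded moments of every order, and is within Kolmogorov distance $Ct^{-1/18}$ of a normal law with variance of order one. The argument for (K) in Remark \ref{rmk:tests} gives \eqref{eq:A} for $S_t$, with every $\kappa$.

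Given $k$, with probability at least $1/2$ the set $\{1,\dots,N\}$ lies inside one block. Then $S_N=c_NT+\Phi_1+\dots+\Phi_N$. Since $\HH(T)\le\frac18\log N+C$, \eqref{eq:upper} bounds the entropy of $Z_N$ on this event by $C-\frac18\log N$. In all other cases the conditional entropy is at most $C$. Thus $\h(Z_N)\le C-2^{-k-4}\log N=C-k\log2$, which tends to $-\infty$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
We use the following consequence of \cite[Theorem 1]{GGA}. For fixed $\alpha,v,m>0$, the differential entropy is finite and uniformly continuous in total variation on the set of densities $p$ on $\bR$ with $\operatorname{ess\,sup}p<m$ and $\int|x|^\alpha p(x)\ud x<v$.

\begin{lemma}\label{lmm:basic}
Let $\alpha>0$ and $\bE|Y|^\alpha<\infty$.
\begin{itemize}
\item[(a)] As $\epsilon\downarrow0$, we have $\h(Y+\epsilon U)\to\h(Y)$ in $[-\infty,\infty)$. The same holds conditionally on any real random sequence $T$.
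\item[(b)] Suppose that $Y_n\to Y$ in distribution and $\sup_n\bE|Y_n|^\alpha<\infty$. If $\epsilon_n$ stays in a compact subset of $(0,\infty)$, then
\[
\|P_{Y_n+\epsilon_nU}-P_{Y+\epsilon_nU}\|_1\to0,\qquad\h(Y_n+\epsilon_nU)-\h(Y+\epsilon_nU)\to0 .
\]
\item[(c)] If $Y_n$ is as in (b) and $\h(Y_n)\to\h(Y)>-\infty$, then $\|P_{Y_n}-P_Y\|_1\to0$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For (a), adding independent noise cannot decrease entropy. In the other direction, the first term of \eqref{eq:hdef} converges by dominated convergence, and relative entropy is lower semicontinuous under weak convergence. The conditional case is identical.

For (b), the density of $Y_n+\epsilon U$ is $(F_n(x)-F_n(x-\epsilon))/\epsilon$, where $F_n$ is the distribution function of $Y_n$. The functions $F_n$ converge in $L^1$ on bounded intervals. Together with tightness, this gives the first limit. All the densities involved share an upper bound and a bound on the moment of order $\alpha$, so \cite[Theorem 1]{GGA} gives the second.

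For (c), fix $\epsilon>0$ and let $\delta_\epsilon=\h(Y+\epsilon U)-\h(Y)$. By (b),
\[
\int_0^1D(P_{Y_n+\epsilon u}\|P_{Y_n+\epsilon U})\ud u=\h(Y_n+\epsilon U)-\h(Y_n)\to\delta_\epsilon .
\]
Choose $u_n\in[0,1]$ at which the integrand does not exceed the integral. Compare in turn the laws of $Y_n+\epsilon u_n$, $Y_n+\epsilon U$, $Y+\epsilon U$ and $Y+\epsilon u_n$. Pinsker's inequality and (b) give
\[
\limsup_n\|P_{Y_n}-P_Y\|_1\le\sqrt{2\delta_\epsilon}+\sup_{|x|\le\epsilon}\|P_{Y+x}-P_Y\|_1 .
\]
Both terms tend to zero with $\epsilon$, by (a) and because $Y$ has a density.
\end{IEEEproof}

\end{document}
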